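# Trigonometric approximation of curves with corners under free parametrization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trigonometric polynomials are a standard model for the boundary of a planar object. If the tangent jumps and the boundary is parametrized by arc length, a uniform error $\varepsilon$ requires a degree of order $1/\varepsilon$. We study the degree needed when the parametrization is free. For a closed plane curve made of finitely many regular analytic arcs, $m$ of which are not polynomial, we show that degree
$$\Big(\frac{m}{\pi^2}+o(1)\Big)\log\frac1\varepsilon\,\log\log\frac1\varepsilon$$
suffices, whatever the shapes and angles. If consecutive arcs lie on different analytic curves and the $m\ge1$ arcs lie on ellipses or hyperbolas, this is asymptotically exact. Thus the best error of degree $M$ for the boundary of a half-disc is $\exp(-(\pi^2+o(1))M/\log M)$. Under the same condition on consecutive arcs, the order of the bound is exact if one of the $m$ arcs is algebraic, and almost surely exact if one arc has independent uniformly distributed Taylor coefficients. Analogous results hold for open curves and algebraic polynomials.

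## 1. Introduction

Contours in medical imaging and geometric design are often described by a few Fourier coefficients. Given points $s_1,\dots,s_r$ along a closed curve, regarded as complex numbers, one assigns nodes $u_j$ to them and solves
$$\min_{p\in\mathbf P_M}\sum_{j=1}^r|p(u_j)-s_j|^2w_j ,\tag{1.1}$$
where $\mathbf P_M$ is the space of trigonometric polynomials of degree at most $M$. Strohmer's Levinson–Galerkin algorithm [13] finds the smallest degree for which the residual meets a given tolerance. In [13] it is applied to smooth boundaries, with nodes computed from chord lengths. It is noted there that the nodes depend on the data, which suggests a total least squares approach.

The nodes are in fact at our disposal, since only the curve is of interest. This raises a basic question: *what is the smallest degree that represents a given shape to accuracy $\varepsilon$?* It matters most for shapes with corners. Their arc length parametrization behaves like $|t|$, and its best uniform approximation has an error of order $1/M$.

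It is known that freedom of parametrization helps. Sendov [11], Szabados [15], and Popov and Iliev [9] studied parametric polynomial approximation of piecewise analytic functions and obtained upper bounds of the form $\exp(-c\sqrt M)$. This is also the rate of rational approximation to $|t|$, see [8, 12]. Rates $\exp(-cM/\log M)$ are familiar from the double exponential transformation of Takahasi and Mori [16], which Sugihara [14] showed to be essentially optimal in certain spaces of functions analytic in a strip. For short smooth arcs, a good parametrization raises the order of approximation [3]. Höllig and Koch [6] conjectured that in the plane it essentially doubles the order, and this is known for conics [5]. A practical method for fitting band-limited curves is given in [2].

In this paper we prove an upper bound with an explicit constant for all piecewise analytic curves, and we show that the constant cannot be improved. A double exponential parametrization alone gives twice this degree. The missing factor is gained by adding a small fast oscillation to the parameter. The lower bounds hold for all trigonometric curves, with no assumption on how they are parametrized. To our knowledge the constant and the matching lower bounds are new.

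Section 2 states the results. Section 3 shows how a reparametrization halves the bandwidth, and Section 4 constructs the approximating curves. The lower bounds are proved in Section 5. Section 6 treats open curves.

We first fix some notation and recall three standard tools. We regard $p\in\mathbf P_M$ as a pair $(x,y)$ of real trigonometric polynomials, extended to an entire map $\mathbb C\to\mathbb C^2$. Throughout, $L$ is a large parameter. The letters $c,C$ denote positive constants that may change from line to line and do not depend on $L$ or $M$. The *spectrum* of a bounded function on a horizontal line is the support of its Fourier transform, where $e^{i\xi t}$ has frequency $\xi$. The function has *type* $\nu$ if its spectrum lies in $[-\nu,\nu]$.

(i) *Two-constants theorem* [10]. If $f$ is holomorphic in a domain, $|f|\le B$, and $|f|\le b$ on a part of the boundary with harmonic measure $\omega(t)$, then $|f(t)|\le b^{\omega(t)}B^{1-\omega(t)}$.

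(ii) If $f$ has type $\nu$ on $\mathbb R$, then $\log|f(t)|$ is at most $\nu|\operatorname{Im}t|$ plus the Poisson integral of $\log|f|$.

(iii) Fix a smooth $\chi$ that vanishes on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. Let $Q$ be bounded and holomorphic for $|\operatorname{Im}t|\le W$, and real on $\mathbb R$. Let $Q_b$ be the result of applying the Fourier multiplier $\chi(\xi-b)$ to $Q$. Then $Q-Q_b-\overline{Q_b}$ has type $b+1$. One also obtains $Q_b$ by applying the multiplier $\chi(\xi-b)e^{-W\xi}$ to $Q(\cdot-iW)$, and this multiplier has norm $C_We^{-Wb}$ on $L^\infty$.

## 2. The optimal degree for curves with corners

Let $\gamma:\mathbb R/\mathbb Z\to\mathbb R^2$ be a closed curve composed of arcs $\gamma_1,\dots,\gamma_n:[0,1]\to\mathbb R^2$, $n\ge1$. Each $\gamma_j$ is analytic in a neighborhood of $[0,1]$, with $\gamma_j'\neq0$.

We assume throughout that every junction is a *corner*. This means that the analytic curves continuing the two adjacent arcs have different germs at the junction. A jump in the tangent, in the curvature, or in any derivative of the curvature is a corner.

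An arc is *polynomial* if, after an increasing change of parameter, it is given by a pair of algebraic polynomials. Segments and regular Bézier arcs are polynomial, while arcs of ellipses and hyperbolas are not. Let $m$ be the number of arcs that are not polynomial.

We measure the error in the Fréchet distance and put
$$E_M=\inf_{p\in\mathbf P_M}\ \inf_\psi\ \max_t|p(t)-\gamma(\psi(t))|,\qquad N(\varepsilon)=\min\{M:E_M<\varepsilon\},$$
where $\psi$ ranges over the orientation preserving homeomorphisms of the circle. In the following theorems $L=\log(1/\varepsilon)\to\infty$.

**Theorem 2.1.** *For every such curve,*
$$N(\varepsilon)\le\Big(\frac m{\pi^2}+o(1)\Big)L\log L .$$
*If $m=0$, then $N(\varepsilon)\le CL$.*

**Theorem 2.2.** *If $m'$ of the arcs lie on ellipses or hyperbolas, then $N(\varepsilon)\ge(m'/\pi^2-o(1))L\log L$. In particular, if $m'=m\ge1$, then*
$$\lim_{M\to\infty}\frac{\log M}{M}\log\frac1{E_M}=\frac{\pi^2}{m}.$$

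The limit is $\pi^2$ for the boundary of a half-disc or a circular sector, and $\pi^2/2$ for a lens or a stadium. It does not depend on angles or radii. The next theorem shows that the factor $\log L$ is not peculiar to conics.

**Theorem 2.3.**

(a) *For every such curve, $N(\varepsilon)\ge cL$.*

(b) *If some arc lies on an algebraic curve and is not polynomial, then $N(\varepsilon)\ge cL\log L$.*

(c) *Fix a bounded real sequence $(g_j)$, and let $a_1,a_2,\dots$ be independent and uniformly distributed in $[-1,1]$. Almost surely, $N(\varepsilon)\ge cL\log L$ for every curve with an arc that begins, in some affine coordinates, as the graph $y=\sum_{j\ge1}(g_j+a_j)x^j$, $0\le x\le x_1$, for some $x_1>0$.*

For piecewise algebraic curves, and in particular for rational splines, we obtain a dichotomy. The quantity $\log(1/E_M)$ has exact order $M$ if all arcs are polynomial, and exact order $M/\log M$ otherwise.

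## 3. Halving the bandwidth by reparametrization

By (iii), a curve $q$ that is bounded and holomorphic for $|\operatorname{Im}t|\le1$ can be approximated to accuracy about $e^{-L}$ with frequencies up to $L$. We want to remove the frequencies between $L/2$ and $L$. A change of parameter gives
$$q(t+\delta)\approx q+q'\delta+q''\delta^2/2 .$$
The linear term can cancel the tangential part of the unwanted frequencies. For the remaining part we include in $\delta$ a carrier wave of frequency $L/2$. The quadratic term then shifts the low frequencies of $\delta$ into the unwanted band. The use of oscillations that act through a quadratic term is reminiscent of Nash [7].

**Lemma 3.1.** *Fix $0<\rho\le1/20$. For large $L$ let $q=q_L$ be holomorphic for $|\operatorname{Im}t|\le1+\rho$, with values in $\mathbb C^2$, real on $\mathbb R$, and bounded uniformly in $L$. Suppose that in the strip $S=\{|\operatorname{Im}t+1|\le\rho\}$ the vectors $q',q''$ are linearly independent and*
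$$q'''=\alpha q'+\beta q'',\qquad|\alpha|\le K^2,\quad|\beta|\le K,\quad 1\le K=o(L).\tag{3.1}$$
*Then there is a smooth $\delta:\mathbb R\to\mathbb R$ with $|\delta|,|\delta'|\le1/2$ such that $q(t+\delta(t))$ is uniformly within $e^{-(1-5\rho)L}$ of a real function of type $(\frac12+5\rho)L$.*

*Proof.* We work on the line $\Lambda=\{\operatorname{Im}t=-1\}$, with the supremum norm.

*Step 1: a nearly band-limited frame.* Let $\Phi$ be the matrix with columns $q',q''$. By (3.1), the matrix with columns $q',q''/K$ satisfies a linear differential equation whose coefficient has norm at most $2K$. Hence for $t,t+s\in S$,
$$\|\Phi(t)^{-1}\Phi(t+s)\|\le Ke^{2K|s|},\qquad|\Phi(t)^{-1}(q(t+s)-q(t))|\le K|s|e^{2K|s|}.\tag{3.2}$$
Put $\nu=\rho^4L$ and $k(s)=\frac{\sin\nu s}{\pi s}e^{-\nu s^2/(2\rho)}$. Let $f$ be holomorphic for $|\operatorname{Im}s|\le\rho$ and of at most exponential growth. We split the sine into exponentials and move the contours to $\operatorname{Im}s=\pm\rho$, picking up the residue at $0$. This gives
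$$\Big|\int_{\mathbb R} kf-f(0)\Big|\le Ce^{-\nu\rho/2}\int_{\mathbb R}e^{-\nu s^2/(2\rho)}\big(|f(s+i\rho)|+|f(s-i\rho)|\big)\,ds .$$
For $f=1$ and for the two functions of $s$ in (3.2), the right side is $O(e^{-cL})$, because $K+K^2/\nu=o(L)$. Normalize $k$ to have integral $1$, and set $q_0=k*q$ and $\Phi_0=k*\Phi$ on $\Lambda$. Then
$$q_0=q+\Phi\cdot O(e^{-cL}),\qquad\Phi_0=\Phi\,(I+O(e^{-cL})).\tag{3.3}$$
Up to normalization, the Fourier transform of $k$ is the indicator of $[-\nu,\nu]$ convolved with a Gaussian of variance $\nu/\rho$. Cutting it off smoothly between $\rho L/2$ and $\rho L$ changes $k$ by at most $e^{-2L}$ in $L^1$. So $q_0$ and $\Phi_0$ are within $Ce^{-2L}$ of functions of type $\rho L$.

For $t\in\Lambda$ and complex $|z|\le1/L$, Taylor's formula and (3.1)–(3.3) give
$$q(t+z)=q_0(t)+\Phi_0(t)\begin{pmatrix}z+B_1(t,z)\\ z^2/2+B_2(t,z)\end{pmatrix},\tag{3.4}$$
where $|B_j|\le C(L^3|z|^3+e^{-cL})$ and $|\partial_zB_j|\le C(L^3|z|^2+e^{-cL})$.

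*Step 2: a fixed point.* Let $X$ be the Banach space of bounded functions on $\Lambda$ with spectrum in $[\rho L,L]$. Each $w\in X$ is entire, and $|w(t)|\le\|w\|e^{-\rho L(\operatorname{Im}t+1)}$ above $\Lambda$. Therefore $w^*(t)=\overline{w(\bar t)}$ satisfies $\|w^*\|\le e^{-2\rho L}\|w\|$. Its spectrum is negative.

Define the carrier $A(t)=L^{-8}e^{iL(t+i)/2}$, and for $w\in X$ put
$$\zeta=w+w^*+A^*,\qquad\delta=A+\zeta .$$
Fix a smooth function that equals $1$ on $[\frac12+2\rho,1-2\rho]$ and is supported in $(\frac12+\rho,1-\rho)$. Let $\Pi$ be the Fourier multiplier obtained by evaluating it at $\xi/L$. The norm of $\Pi$ is independent of $L$. Consider the equation
$$w=w_1+w_2,\qquad w_1=-\Pi B_1(\cdot,\delta),\qquad w_2=-A^{-1}\Pi\big(\zeta^2/2+B_2(\cdot,\delta)\big).$$
The spectrum of $w_1$ lies in $L[\frac12+\rho,1-\rho]$ and that of $w_2$ in $L[\rho,\frac12-\rho]$, so $w_1+w_2\in X$.

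On the ball $\|w\|\le L^{-12}$ we have $\|\zeta\|\le2L^{-12}$ and $\|\delta\|\le2L^{-8}$. Hence $\|w_1+w_2\|\le CL^{-13}$, and the map $w\mapsto w_1+w_2$ has Lipschitz constant $O(L^{-4})$. It therefore has a fixed point. For this $w$,
$$\delta+B_1=A+w_2+w^*+A^*+(I-\Pi)B_1,$$
$$\delta^2/2+B_2=A^2/2+A(w_1+w^*+A^*)+(I-\Pi)(\zeta^2/2+B_2).$$
No term on the right has spectrum in the open interval $L(\frac12+2\rho,1-2\rho)$.

*Step 3: return to the real line.* The function $\delta$ is entire, real on $\mathbb R$, and $O(L^{-8})$ for $|\operatorname{Im}t|\le1$. So $\delta'=O(L^{-8})$ on $\mathbb R$, and $Q(t)=q(t+\delta(t))$ is bounded and holomorphic in this strip. By (3.4) and Step 2, we have $Q=Z+O(e^{-2L})$ on $\Lambda$, where $Z$ is uniformly bounded and has no spectrum in $L(\frac12+3\rho,1-3\rho)$.

Apply (iii) with $W=1$ and $b=(\frac12+4\rho)L$. The action of the multiplier on $Z$ does not change if $b$ is replaced by $(1-4\rho)L$. Hence $|Q_b|\le Ce^{-(1-4\rho)L}$, which proves the lemma. ∎

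## 4. Construction of the approximating curve

We now prove Theorem 2.1. Fix $0<\rho\le1/20$ and put
$$\lambda=\frac{\pi}{2(1+2\rho)},\qquad T_0=\frac{\log L+2\sqrt{\log L}}{\lambda}.$$
Polynomial arcs are taken in a polynomial parametrization.

**Lemma 4.1.** *For each arc there are an increasing bijection $\varphi_j:\mathbb R\to(0,1)$ and a number $T_j\ge1$ with the following properties.*

1. *For $|t|\ge T_j$, $\varphi_j(t)$ is within $Ce^{-L-|t|}$ of its limit $0$ or $1$.*
2. *$Q_j=\gamma_j\circ\varphi_j$ is within $e^{-(1-5\rho)L}$ of a real function of type $(\frac12+5\rho)L$.*

*One can take $T_j=O(1)$ for a polynomial arc, and $T_j=T_0+1$ otherwise.*

*Proof.* If $\gamma_j$ is a polynomial of degree $d$, take
$$\varphi_j(t)=\frac1{\sqrt\pi}\int_{-\infty}^{t\sqrt L/W}e^{-s^2}ds,\tag{4.1}$$
with $W=2d+4$ and $T_j=2W$. Property 1 is the Gaussian tail bound. For $|\operatorname{Im}t|\le W$ we have $|Q_j|\le e^{(d+1)L}$, so property 2 follows from (iii) with $b=L/2$.

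Now suppose that $\gamma_j$ is not polynomial. Then it is not a segment. Put $g(\theta)=\gamma_j(1/(1+e^{-\theta}))$, and define meromorphic functions $\alpha_0,\beta_0$ by $g'''=\alpha_0g'+\beta_0g''$.

For $\operatorname{Re}\theta\to-\infty$, the components of $g$ in suitable affine coordinates are power series in $e^\theta$ that begin with $e^\theta$ and $e^{l\theta}$, where $l\ge2$. Thus $\det(g',g'')\sim l(l-1)e^{(l+1)\theta}$, and Cramer's rule shows that $\alpha_0,\beta_0$ stay bounded. The same holds for $\operatorname{Re}\theta\to+\infty$. We can therefore choose a large $R$ and then a small $b<1$ such that:

- $g$ is bounded and holomorphic on $\{|\operatorname{Re}\theta|\ge R\}\cup\{|\operatorname{Im}\theta|\le4b\}$;
- $\det(g',g'')\ne0$ and $\alpha_0,\beta_0$ are bounded on $\{|\operatorname{Re}\theta|\ge R\}\cup\{b/4\le|\operatorname{Im}\theta|\le4b\}$.

Let $R_1=(R+1)/b$, and fix $\sigma>0$ with $2\sigma e^{\lambda R_1}\le b/4$. Put $K_0=L/\sqrt{\log L}$ and
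$$v(t)=K_0\log\big(1+\sigma e^{\lambda t}/K_0\big),\qquad\theta(t)=bt+v(t)-v(-t).$$
We check that $q=g\circ\theta$ satisfies the hypotheses of Lemma 3.1.

For $|\operatorname{Im}t|\le1+\rho$, the number $z=\sigma e^{\lambda t}/K_0$ lies in the sector $|\arg z|\le\lambda(1+\rho)<\pi/2$. Hence $\operatorname{Re}v\ge0$ and $|v|\le\sigma e^{\lambda\operatorname{Re}t}$. It follows that $|\theta-bt|\le b/4$ for $|\operatorname{Re}t|\le R_1$, and $|\operatorname{Re}\theta|\ge R$ otherwise. So $\theta$ maps the strip into the first set above, and it maps $S$ into the second.

The derivative $v'=\lambda K_0z/(1+z)$ lies in the same sector, with $|v'|\le\lambda K_0$ and $|v''|+|v'''|\le C|v'|$. Therefore $b\le|\theta'|\le CK_0$ and $|\theta''|+|\theta'''|\le C|\theta'|$. The chain rule gives
$$q'''=\Big(\alpha_0\theta'^2+\frac{\theta'''}{\theta'}\Big)q'+\Big(\beta_0\theta'+\frac{3\theta''}{\theta'}\Big)\Big(q''-\frac{\theta''}{\theta'}q'\Big).$$
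This is (3.1) with $K=CK_0$.

Take $\delta$ from Lemma 3.1 and set $\varphi_j(t)=1/(1+e^{-\theta(t+\delta(t))})$. This function is increasing and has property 2. For $t\ge T_0$ and large $L$ we have $v(t)\ge2L+\lambda K_0(t-T_0)$, so $\theta(t)\ge L+t$. Since $\theta$ is odd, property 1 follows. ∎

*Proof of Theorem 2.1.* Extend the list of arcs periodically to $j\in\mathbb Z$. Divide $\mathbb R$ into consecutive intervals $I_j$ of length $2T_j$ with centers $t_j$. The function
$$Q(t)=Q_j(t-t_j)+\sum_{i<j}\big[Q_i(t-t_i)-\gamma_i(1)\big]+\sum_{i>j}\big[Q_i(t-t_i)-\gamma_i(0)\big]\tag{4.2}$$
does not depend on $j$ and has period $T=2(T_1+\dots+T_n)$. On $I_j$ both sums are $O(e^{-L})$, and $\varphi_j(t-t_j)$ increases from $O(e^{-L})$ to $1-O(e^{-L})$. So $Q$ has Fréchet distance $O(e^{-L})$ from $\gamma$.

Let $V$ be a multiplier given by a fixed smooth even function of $\xi/L$. We take it equal to $1$ on a neighborhood of $|\xi|\le(\frac12+5\rho)L$ and zero for $|\xi|\ge(\frac12+6\rho)L$. By Lemma 4.1, $|Q_j-VQ_j|\le Ce^{-(1-5\rho)L}$. Since the kernel of $V$ decays rapidly, we also have $|Q_j-VQ_j|\le C_l|t|^{-l}$ for $|t|\ge2T_j$ and every $l$. Summing the smaller of the two bounds over the translates, with $l$ large, gives
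$$|Q-VQ|\le C_l\,e^{-(1-5\rho)(1-1/l)L}\le e^{-(1-6\rho)L}.$$
The function $VQ$ is a trigonometric polynomial of period $T$, and its degree is at most
$$\Big(\frac12+6\rho\Big)\frac{LT}{2\pi}=\Big((1+12\rho)(1+2\rho)\frac m{\pi^2}+o(1)\Big)L\log L.$$
Since $\rho$ is arbitrary, the first assertion follows. If $m=0$, then $T=O(1)$ and the degree is $O(L)$. ∎

## 5. Lower bounds for the degree

Let $p\in\mathbf P_M$ satisfy $|p-\gamma\circ\psi|<e^{-L}$. We may assume $M\le L^2$. Rescale time so that the period is
$$T=4\pi M/L .\tag{5.1}$$
Then $p$ has type $L/2$, and $|p(t)|\le Ce^{L|\operatorname{Im}t|/2}$. The homeomorphism $\psi$ divides a period into intervals, one for each arc. By (5.1) it suffices to bound the lengths of these intervals from below.

### 5.1. The curve must rest at a corner

**Lemma 5.1.** *There is $r_0>0$, depending only on $\gamma$, with the following property. If $t_0$ is the time at which $\gamma\circ\psi$ passes a corner $P$, then $|p(t)-P|\le e^{-cL}$ in the complex disc $|t-t_0|\le r_0$. The two adjacent intervals have length at least $2r_0$.*

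*Proof.* Near $P$ the two arcs lie on different smooth complex curves $f_-=0$ and $f_+=0$. In holomorphic coordinates centered at $P$ with $f_+=z_2$, the function $f_-(z_1,0)$ vanishes to a finite order $l$. Hence, near $P$,
$$|z-P|^l\le C(|f_-(z)|+|f_+(z)|).\tag{5.2}$$
Fix a small $\beta>0$, and let $r$ be the largest radius such that $|p-P|\le\beta$ for $|t-t_0|\le r$. On $[t_0,t_0+r]$ the curve $\gamma\circ\psi$ stays within $2\beta$ of $P$, so it remains on a short initial piece of the outgoing arc. Thus $|f_+(p)|\le Ce^{-L}$ on this radius of the disc. Likewise $|f_-(p)|\le Ce^{-L}$ on $[t_0-r,t_0]$. By (i) and (5.2), $|p-P|\le e^{-cL}$ for $|t-t_0|\le r/2$.

The function $\mu(s)=\log\max_{|t-t_0|\le s}|p-P|$ is convex in $\log s$. It satisfies $\mu(r)=\log\beta$ and $\mu(r)-\mu(r/2)\ge cL$. If $r<1$, then
$$\log\beta+cL\log_2(1/r)\le\mu(1)\le L/2+C.$$
So $r$ is bounded below by a constant $2r_0$. ∎

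With (5.1), this proves Theorem 2.3(a).

The next lemma limits the speed at which a function can leave such a state of rest. It is a finite form of the principle, used in [14], that a bounded function in a strip decays at most double exponentially.

**Lemma 5.2.** *Fix $r>0$ and $0<H'<H$, and let $I=(a,b)$ have length at least $4r$. Let $h$ be holomorphic in the rectangle $I\times(-H,H)$, with $\iint|h|^2\le L^C$. Suppose $|h|\le e^{-cL}$ on $[a+r,a+2r]$ and on $[b-2r,b-r]$. Then, with new constants,*
$$\log|h(t)|\le C\log L-cL\exp\Big(-\frac{\pi\,d(t)}{2H'}\Big)$$
*at all points of the rectangle with $|\operatorname{Im}t|\le H'/2$ and $d(t):=\operatorname{dist}(\operatorname{Re}t,\partial I)\ge r$.*

*Proof.* The mean value inequality gives $|h|\le L^C$ at any fixed distance from the boundary. Apply (i) in fixed rectangles slit along the two segments. This shows that $|h|\le e^{-cL}$ on the vertical sides of $[a+r,b-r]\times[-H',H']$. The harmonic function
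$$U(t)=\operatorname{Re}\cosh\frac{\pi(t-(a+b)/2)}{2H'}\Big/\cosh\frac{\pi(|I|/2-r)}{2H'}$$
vanishes on the horizontal sides and is at most $1$ on the vertical ones. By the maximum principle, $\log|h|\le C\log L-cLU$. At the points in question, $U(t)\ge\frac12e^{-\pi d(t)/(2H')}$. ∎

The lemma does not apply to $p'$, which may be exponentially large off the real axis. We need a substitute, and we find it from the equation of the arc. Suppose that the arc with time interval $I$ lies on a curve $F=0$ of degree $d$. Then $F(p)$ has type $dL/2$ and is $O(e^{-L})$ on $I$. By (ii),
$$\log|F(p(t))|\le C+L\Big(\frac d2|\operatorname{Im}t|-\omega_I(t)\Big),\tag{5.3}$$
where $\pi\omega_I(t)$ is the angle under which $I$ is seen from $t$. Note that $\omega_I\ge1/4$ if $\operatorname{Re}t\in I$ and $|\operatorname{Im}t|\le r_0$.

### 5.2. Ellipses and hyperbolas

*Proof of Theorem 2.2.* We can write $F=\ell_1\ell_2-1$ with complex affine functions $\ell_1,\ell_2$. Put $u=\ell_1(p)$ and $h=u'/u$.

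Consider a rectangle over a subinterval of $I$ in which $|F(p)|\le1/2$ and $|\operatorname{Im}t|\le1$. There $e^{-L}\le|u|\le e^L$, so $h$ is holomorphic. Since $u$ takes each value at most $2M$ times per period,
$$\iint|h|^2\le2M\iint_{e^{-L}\le|z|\le e^L}\frac{dA(z)}{|z|^2}=8\pi ML .$$
By Lemma 5.1, $|h|\le e^{-cL}$ within distance $r_0/2$ of the ends of $I$. On the other hand, $\ell_1$ is not constant on the arc, so $\int_I|h|\ge c$. Hence $|h(t_*)|\ge L^{-2}$ for some $t_*\in I$.

Fix a small $\rho>0$, and let $R=2/\rho$ and $r=r_0/4$. By (5.3) we may apply Lemma 5.2 with $H=\min(r_0,1/8)$. It gives $|h|\le e^{-cL}$ at all points of $I$ within distance $R+2r$ of the ends. So $t_*$ is not such a point.

Now shorten $I$ by $R$ at each end. Over the shortened interval, $\omega_I\ge1-2/(\pi R)\ge1-\rho/2$ for $|\operatorname{Im}t|\le1$. By (5.3) with $d=2$, Lemma 5.2 applies to this interval with $H=1-\rho$ and $H'=1-2\rho$. At $t_*$ it gives $L\exp(-\pi|I|/(4H'))\le C\log L$, that is,
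$$|I|\ge\frac{4(1-2\rho)}\pi\big(\log L-\log\log L-C\big).$$
We add these bounds over the $m'$ arcs, use (5.1), and let $\rho\to0$. This yields $M\ge(m'/\pi^2-o(1))L\log L$. If $m'=m\ge1$, Theorem 2.1 gives $N(\varepsilon)\sim(m/\pi^2)L\log L$, and inverting this relation gives the stated limit. ∎

### 5.3. Algebraic arcs

We replace $du/u$ by a differential with at most logarithmic singularities, as in value distribution theory. Some care is needed because $p$ lies only near the curve and may change branches at its singular points.

*Proof of Theorem 2.3(b).* Let $F$ be irreducible, and let $Y$ be the normalization of the affine curve $F=0$. It is a compact Riemann surface with finitely many points removed.

Suppose $Y\cong\mathbb C$. Complex conjugation acts on $Y$ as a reflection, so in a suitable coordinate the normalization map is a real polynomial map. The arc lifts to the real axis, and the lift is monotone because the arc is regular. The arc would then be polynomial, contrary to our assumption. So $Y$ has positive genus or at least two punctures. It therefore carries a holomorphic differential $\Omega\ne0$ with at most simple poles at the punctures.

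*Lifting $p$ to $Y$.* Choose real coordinates in which $F$ is monic of degree $d$ in $y$. Let $Z$ be the finite zero set of its discriminant. The roots $y_i(x)$ are $O(1+|x|)$, so for some $l$,
$$|y_i(x)-y_j(x)|\ge c\min(1,\operatorname{dist}(x,Z))^l(1+|x|)^{-l},\qquad i\ne j .$$
Fix a small $H>0$, and put $\mathcal R=I\times(-H,H)$ and $\tau=e^{-HL}$. In $\mathcal R$ we have $|x(t)|\le1/\tau$ and, by (5.3), $|F(p)|\le e^{-L/8}$. So some root lies within $e^{-L/(8d)}$ of $y(t)$. Where $\operatorname{dist}(x(t),Z)>\tau$, the roots are $c\tau^{2l}$ apart, and this root is unique if $H$ is small enough. On that part of $\mathcal R$ we obtain a holomorphic map $s(t)\in Y$ lying over $x(t)$. It takes each value at most $2M$ times.

*Constructing $h$.* Near each point of $Y$ over $z\in Z$, choose a coordinate $\zeta$ with $x-z=\zeta^e$, $e\le d$. Write $\Omega=d\Psi$ with $\Psi(0)=0$. Replace $d\Psi$ by $d\big(\chi(|x-z|/\tau-2)\Psi\big)$. This gives a smooth closed form $\Omega_\tau$ on $Y$ that vanishes where $\operatorname{dist}(x,Z)\le2\tau$ and satisfies $\|\Omega_\tau-\Omega\|_2\le C\tau^{1/d}$.

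The pullback $s^*\Omega_\tau$, extended by zero, is a smooth closed form $h_1\,dt+h_2\,d\bar t$ on $\mathcal R$. The $L^2$ norm of a $1$-form is conformally invariant, and the poles of $\Omega$ are simple. Hence
$$\|h_1\|_2^2\le CML,\qquad\|h_2\|_2^2\le CM\tau^{2/d}.$$
The Beurling transform $\mathcal S$ is an isometry of $L^2(\mathbb C)$ with $\bar\partial\mathcal S=\partial$, see [1]. Extend $h_2$ by zero outside $\mathcal R$. Closedness means $\bar\partial h_1=\partial h_2$ in $\mathcal R$. So $h=h_1-\mathcal Sh_2$ is holomorphic in $\mathcal R$, and $\|h-h_1\|_2\le e^{-cL}$.

*Applying Lemma 5.2.* Within distance $r_0$ of either end of $I$, the function $x$ varies by at most $e^{-cL}$. By the same change of variables, $h_1$ has exponentially small $L^2$ norm there, and so does $h$. Thus the hypotheses of Lemma 5.2 hold with $r=r_0/4$.

Fix a compact interval $J$ in the interior of the $x$-range of the arc. Choose it to avoid $Z$, the $x$-values of the zeros of $\Omega$, and those of the two corners. Since $x(I)\supset J$, there is $t_*\in I$ with $x(t_*)\in J$ and $|x'(t_*)|\ge|J|/T\ge c/L$. Its distance from $\partial I$ is at least $r_0$. In the disc $|t-t_*|\le L^{-2}$ the function $x$ varies by $O(1/L)$, so $|h_1|\ge c|x'|$ there. Comparing $L^2$ norms on this disc shows that $|h|\ge c/L$ at one of its points. Lemma 5.2 now gives $|I|\ge c\log L$, and (5.1) completes the proof. ∎

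### 5.4. Arcs with random coefficients

Here no equation $F=0$ is available. Instead we show that if many arcs could be approximated too well, then one approximation could follow almost every infinitesimal variation of its arc. The volume estimate used for this is in the spirit of Vitushkin and Yomdin, see [17].

*Proof of Theorem 2.3(c).* Fix $\eta\in\{\frac14,\frac15,\dots\}$, and let $\kappa=\kappa(\eta)\in(0,1)$ be chosen below. For large integers $L$ put $M=\lfloor\kappa L\log L\rfloor$, so that $T\le4\pi\kappa\log L$. Let $k=2L$ and $g(x)=\sum_{j\le k}(g_j+a_j)x^j$.

Let $t_1\in[\eta,T]\cap L^{-4}\mathbb Z$ and $I=[0,t_1]$. Call $a\in(-1,1)^k$ *bad* for $t_1$ if there is $p=(x,y)$ of degree at most $M$ and period $T$, with $|p|\le1/\eta$ on $\mathbb R$, such that
$$|y-g(x)|\le e^{-L}/\eta\ \text{ on }I,\qquad|x|\le e^{-\eta L}\ \text{ on }[0,\eta],\qquad|x(t_1)-\eta|\le L^{-2}.$$

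If a curve as in the theorem has $N(e^{-L})\le M$, then $a$ is bad for some $t_1$, provided $\eta$ is small in terms of the curve and $L$ is large. To see this, put the corner at time $0$, use Lemma 5.1, and let $t_1$ be the last grid point before $x$ first reaches $\eta$.

We shall show that for each $t_1$ the bad set has volume less than $1$. The probability of being bad for some $t_1$ is then at most $L^54^{-L}$. The theorem follows from the Borel–Cantelli lemma, applied for each $\eta$, and the monotonicity of $N$. Assume therefore that some bad set has volume at least $1$.

*Step 1: a flexible approximation.* Identify $p$ with its coefficient vector in $\mathbb R^{4M+2}$, and define
$$R(a,p)=\big(e^L(y-g(x)),\ e^{\eta L}x,\ L^2(x(t_1)-\eta)\big)\in L^2(I)\oplus L^2(0,\eta)\oplus\mathbb R .$$
This is a polynomial map of degree $O(L)$ into a Euclidean space of dimension $O(L^3)$. By the theorems of Sard and Fubini there is a vector $v$, $|v|\le1$, such that for almost every $a$ all critical points of
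$$p\mapsto\mathcal F(a,p)=|p-v|^2+|R(a,p)|^2$$
are nondegenerate. For bad $a$, the minimum of $\mathcal F$ is less than $L$.

Let $\Sigma$ be the set of $(a,p)$ such that $a\in(-1,1)^k$, $\mathcal F<L$, and $p$ is a nondegenerate critical point. Locally $\Sigma$ is a graph over $a$, and its projection covers almost all bad $a$. Let $J$ be the derivative of $(p,R)$ with respect to $a$ along $\Sigma$. We claim that
$$\int_\Sigma\det(\mathrm{Id}+J^TJ)^{1/2}\,da\le e^{CL\log^2L}.\tag{5.4}$$
By the Cauchy–Binet formula, the integrand is at most the sum of the absolute Jacobians of all $k$-tuples of orthonormal coordinates of $(a,p,R)$. There are at most $L^{Ck}$ tuples, and each takes values in a cube of side $L$. By Bézout's theorem, applied together with the equations $\nabla_p\mathcal F=0$, each value has at most $(CL)^{4M+2+k}$ regular preimages. The area formula gives (5.4).

It follows that at some point of $\Sigma$ the integrand is at most $e^{CL\log^2L}$. We fix this point. There $J$ has at most $D=\lceil C\log^3L\rceil$ singular values larger than $e^{L/\log L}$.

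Identify a variation of $a$ with the polynomial $G$ that has it as coefficient vector. We have found a space $\mathcal G$ of such polynomials, of codimension at most $D$, with the following property. For each $G\in\mathcal G$ of norm $1$ there is a trigonometric curve $(\dot x,\dot y)$ of degree at most $M$ and size at most $e^{o(L)}$ such that
$$\|\dot y-g'(x)\dot x-G(x)\|_{L^2(I)}\le e^{-L+o(L)}.$$

We use the Markov–Videnskii inequality [4]. For a trigonometric polynomial of degree $L^{O(1)}$ on an interval of length at least $\eta$, it bounds the maximum of the derivative by $L^C$ times the maximum of the polynomial. Hence both maxima are at most $L^C$ times the $L^2$ norm. So the last estimate holds uniformly on $I$. Since $|R|^2<L$, we also get
$$|y'-g'(x)x'|\le e^{-L+o(L)}\ \text{ on }I,\qquad|x|\le e^{-\eta L/2}\ \text{ on }[0,\eta],\qquad x(t_1)\ge\eta/2 .$$
Now put $f=x'\dot y-y'\dot x$. This function has type $L$, is bounded by $e^{o(L)}$ on $\mathbb R$, and satisfies
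$$|f-x'G(x)|\le e^{-L+o(L)}\quad\text{on }I.\tag{5.5}$$

*Step 2: a flexible approximation is slow.* Let $\tau(\ell)$ be the first time in $I$ at which $|x|=e^{-\ell}$. We claim that there is $c_0=c_0(\eta)>0$ with
$$\tau(\ell/4)\ge\tau(\ell)+c_0\qquad\text{for }\log L\le\ell\le\sqrt L.\tag{5.6}$$
Put $j=\lfloor L/\ell\rfloor$, and choose $G\in\mathcal G$ of norm $1$ in the span of $x^j,\dots,x^{j+D}$. By (5.5), $|f|\le e^{-L+o(L)}$ on $[\tau(\ell)-\eta,\tau(\ell)]$. Apply (i) in the disc of radius $\eta$ about $\tau(\ell)$, slit along this segment. It gives $|f|\le e^{-L/2}$ on $[\tau(\ell),\tau(\ell)+c_0]$ for a suitable $c_0(\eta)$.

Write $\int_0^xG=x^{j+1}G_1(x)$. The polynomial $G_1$ has degree at most $D$ and coefficient norm at least $1/(3L)$. Suppose (5.6) fails. Integrating (5.5) shows that $|x^{j+1}G_1(x)|\le Ce^{-L/2}$ on one of the intervals $\pm[e^{-\ell/3},e^{-\ell/4}]$. Then $|G_1|\le e^{-L/6+o(L)}$ on a subinterval of $[-1,1]$ of length at least $e^{-\ell}$. Interpolation at equidistant points bounds the coefficients of $G_1$ by $(Ce^\ell)^De^{-L/6+o(L)}=e^{-L/6+o(L)}$. This is a contradiction, and (5.6) follows.

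Iterating (5.6) gives $T\ge\frac14c_0\log L$. This is impossible if $\kappa<c_0/(16\pi)$. So every bad set has volume less than $1$. ∎

## 6. Open curves and algebraic polynomials

Let $\gamma$ now be an open curve of $n\ge2$ regular analytic arcs whose inner junctions are corners. Define $E_M$ and $N(\varepsilon)$ using pairs of algebraic polynomials on $[-1,1]$ and increasing homeomorphisms of intervals. In computing $m$ and $m'$, count each inner arc twice and each of the two terminal arcs once.

**Corollary 6.1.** *With these conventions, Theorems 2.1, 2.2 and 2.3(a),(b) hold for open curves.*

*Proof.* Substituting a cosine for the variable gives a trigonometric curve of the same degree that runs through $\gamma$ forward and backward. Each inner arc has two time intervals per period, and each terminal arc has one. Every interval begins and ends with the passage of a corner, and during it the curve stays near the arc and covers it. Sections 5.1–5.3 use nothing else, so the lower bounds follow.

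For the upper bound, prolong each nonpolynomial terminal arc slightly beyond its free end, and form (4.2) with these $n$ arcs only. Since $|\theta(t)|\ge b|t|$ on $\mathbb R$, a prolonged arc passes its original endpoint within time $O(1)$ of the center of its interval. So $Q$ traces $\gamma$, up to $O(e^{-L})$, on an interval $I$ of length $mT_0+O(1)$.

Multiply $Q$ by a window formed from a rising and a falling copy of (4.1). Take the constant $W$ so large that, by (iii), the window is within $e^{-L}$ of a function of type $\rho L$. Place it so that it equals $1+O(e^{-L})$ on $I$. After a translation, the product is $O(e^{-L})$ and decays exponentially outside an interval $[0,T']\supset I$ with $T'=|I|+O(1)$.

Add the reflection of the product in $t=0$, periodize with period $2T'$, and apply a low-pass multiplier as in Section 4. The result is a cosine polynomial of degree at most $(\frac12+O(\rho))LT'/\pi$, with error $e^{-(1-O(\rho))L}$ on $I$. It is an algebraic polynomial in $\cos(\pi t/T')$, which is monotone on $I$. An affine change of this variable and the limit $\rho\to0$ finish the proof. ∎

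For example, the graph of a continuous function consisting of two analytic pieces can be approximated by polynomial curves of degree $M$ with Fréchet error $\exp(-(\pi^2/2-o(1))M/\log M)$. The constant $\pi^2/2$ is exact when the pieces lie on two different circles.

## 7. Miscellaneous remarks

Suppose the samples in (1.1) are taken in order along $\gamma$, with errors at most $\varepsilon$, and the weights sum to $1$. Then there are ordered nodes for which the minimum in (1.1) at degree $N(\varepsilon)$ is at most $4\varepsilon^2$. With these nodes and this tolerance, the degree selected by the stopping rule of [13] obeys the bound of Theorem 2.1, however many samples there are. Our construction uses the arcs themselves. We have not given a method for finding such nodes from noisy data, and the estimates are asymptotic.

The constant $m/\pi^2$ is the best possible for the class of curves with $m$ nonpolynomial arcs. For an individual curve we have proved it exact only when these arcs are conics. For other algebraic arcs and for random arcs we have determined only the order $L\log L$. We leave open whether the constant is exact in these cases too, and whether an exceptional transcendental arc can allow the order $L$.
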